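\documentclass[11pt]{amsart}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}

\title[Normalized Nash equilibria for all weights]{On local uniqueness of normalized Nash equilibria \\ for all weights}
\author{Claude}
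\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In a generalized Nash equilibrium problem (GNEP) with shared constraints, normalized Nash equilibria are selected by a vector of positive weights. If the weights are fixed in advance, these equilibria are known to be generically locally unique. We determine when one generic GNEP serves all weights at once. For $N$ players and defining functions of class $C^k$, this happens if and only if $k\geq N+1$. In that case, the number of normalized Nash equilibria in a bounded set is even bounded uniformly over the open simplex of weights. For $2\leq k\leq N$, the weights at which local uniqueness fails generically form a set of Hausdorff dimension at most $N-k$. This dimension is attained by the generic members of an open set of GNEPs. More generally, for a $d$-dimensional semialgebraic set of weights the smoothness threshold is $d+2$. No convexity is assumed.
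\end{abstract}

\maketitle

\section{Introduction}

We study generalized Nash equilibrium problems (GNEP) whose $N$ players are coupled by shared constraints, see the survey \cite{FK}. The Nash equilibria of such problems typically come in continua, see \cite{DJS}. Rosen \cite{Rosen} proposed to select among them by means of positive weights $r=(r^1,\ldots,r^N)$, which prescribe the ratios of the players' multipliers for the shared constraints. He proved existence and uniqueness of these normalized Nash equilibria under convexity and monotonicity assumptions. The nonconvex case was treated by Shikhman \cite{S}: once $r$ is fixed, a generic GNEP of class $C^2$ has only nondegenerate, and hence locally unique, normalized Nash equilibria. More recently, Tang and Zhang \cite{TZ} characterized isolated calmness and the Aubin property at a given equilibrium with equal weights. Finiteness results for generic polynomial GNEPs can be found in \cite{NRT}. However, the weights are not part of the game. They are chosen afterwards, and they are varied or optimized in order to explore the equilibrium set, see \cite{NTF,HNB}. The results just mentioned do not cover this situation. In particular, the generic set in \cite{S} depends on $r$, and degenerate equilibria become unavoidable as soon as $r$ varies.

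Our goal is to decide when a single generic GNEP works for all weights. Let $W$ be a semialgebraic set of weights, scaled to sum up to one, and let $d=\dim W$. A single point ($d=0$) is the setting of \cite{S}, and the whole open simplex ($d=N-1$) is the case of main interest. We prove that, in the presence of a shared constraint,
\begin{center}
\emph{local uniqueness for all $r\in W$ is $C^k$-generic if and only if $k\geq d+2$,}
\end{center}
see Corollary \ref{cor:main}. The threshold does not depend on the numbers of variables and constraints. Both directions hold in a stronger form. For $k\geq d+2$, the number of normalized Nash equilibria in a bounded set is generically bounded uniformly in $r\in W$, even though the equilibrium conditions degenerate at the boundary of the simplex, see Corollary \ref{cor:unique}. Moreover, all these equilibria are nondegenerate of order $d+1$ in the sense of Definition \ref{def:nd}, and this order cannot be lowered, see Theorems \ref{thm:generic} and \ref{thm:order}. For $k\leq d+1$, the weights at which local uniqueness fails generically form a set of Hausdorff dimension at most $d+1-k$. For the generic members of an open set of GNEPs this set is nonempty and has exactly that dimension, see Theorem \ref{thm:failure}.

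Several ideas used here have a history. Generic one-parameter families of nonlinear programs were classified in \cite{JJT}. That generic $C^\infty$-families of square systems have isolated zeros for all parameter values goes back to Tougeron \cite{T}. Results of this type for economies are given in \cite{MN,CG}. For one scalar equation in one unknown, isolatedness under finite smoothness follows from a well-known count of vanishing derivatives. Our argument deals with Jacobians of any corank at the optimal smoothness, and with weights that tend to zero. It differentiates a family of arcs at a generic parameter, as in Whitney's wing argument \cite{Wh}, and rests on Paw{\l}ucki's Puiseux theorem \cite{P}. The negative result uses Morin's normal forms \cite{Mo}. Its scalar prototype, which corresponds to $d=1$, is due to Darji and Morayne \cite{DM}: a typical nonmonotone $C^1$-function on an interval has infinite level sets, whereas a typical $C^2$-function has none.

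Section \ref{sec:nne} recalls normalized Nash equilibria and the case of fixed weights. Section \ref{sec:lu} contains the positive results, and Section \ref{sec:fail} shows that they are sharp.

Throughout, $\|\cdot\|$ is the Euclidean norm, $DF$ is the Jacobian of $F$, and smooth means $C^\infty$. We write $\dim$ for the dimension of a semialgebraic set and $\dim_H$ for the Hausdorff dimension. A negative upper bound on a dimension means that the set is empty.

\section{Normalized Nash equilibrium}
\label{sec:nne}

We use the setting of \cite{S}. Player $\nu\in\cN=\{1,\ldots,N\}$ controls the block $x^\nu\in\R^{n_\nu}$, $n_\nu\geq 1$, of the vector $x=(x^\nu,x^{-\nu})\in\R^n$ and faces the problem
\[
P_\nu(x^{-\nu}):\quad \min_{x^\nu} f^\nu(x)\quad\mbox{s.t.}\quad g^\nu_j(x^\nu)\geq 0,\ j\in\cJ^\nu,\quad G_j(x)\geq 0,\ j\in\cJ .
\]
The constraints $g^\nu_j$ are individual, and the constraints $G_j$ are shared. We call the finite numbers $N$, $n_\nu$, $|\cJ^\nu|$, $|\cJ|$ the format of the GNEP and keep them fixed. All constraints together, viewed as functions on $\R^n$, are listed as $c_i$, $i\in\cI$. For $I\subset\cI$ we put $c_I=(c_i,i\in I)$. The feasible set and the active index set are
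\[
X=\{x\in\R^n \mid c_i(x)\geq 0,\ i\in\cI\},\qquad \cI_0(x)=\{i\in\cI\mid c_i(x)=0\}.
\]

For $2\leq k\leq\infty$, let $\cG^k$ be the space of all GNEPs $\Gamma=(f,g,G)$ with defining functions of class $C^k$. It carries the product of the strong (Whitney) $C^k$-topologies, where $g^\nu_j$ is regarded as a function on $\R^{n_\nu}$. This is a Baire space, and the smooth GNEPs are dense in it, cf. \cite[Chapter 2]{H}. A property is called generic in an open set $\cU\subset\cG^k$ if it holds on a countable intersection of open and dense subsets of $\cU$.

Only the ratios of the weights matter, so we take them from the open simplex
\[
\Delta=\{r\in\R^N\mid r>0,\ r^1+\ldots+r^N=1\},
\]
whose closure is $\bar\Delta$. For $I\subset\cI$ and $\lambda\in\R^I$ we set
\[
\cF^\nu_I(x,\lambda,r)=r^\nu D^T_{x^\nu}f^\nu(x)-\sum_{i\in I}\lambda_i D^T_{x^\nu}c_i(x),\quad \nu\in\cN,\qquad \cF^0_I(x,\lambda,r)=c_I(x),
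\]
and $\cF_I=(\cF^1_I,\ldots,\cF^N_I,\cF^0_I)$. If the GNEP has to be indicated, we write $\cF_I[\Gamma]$. Note that $\cF_I[\Gamma]$ is linear in $\Gamma$. We call $x$ an \emph{$I$-critical point} of $(\Gamma,r)$ if $\cF_I(x,\lambda,r)=0$ for some $\lambda\in\R^I$.

\begin{definition}[Normalized Nash equilibrium, \cite{Rosen,S}]
A point $\bar x\in X$ is a normalized KKT-point associated with $r\in\Delta$ if $\cF_{\cI_0(\bar x)}(\bar x,\bar\lambda,r)=0$ for some $\bar\lambda\geq 0$. If, in addition, $\bar x^\nu$ solves $P_\nu(\bar x^{-\nu})$ for all $\nu\in\cN$, then $\bar x$ is a normalized Nash equilibrium associated with $r$. A point of either kind is locally unique if it is isolated among the points of that kind associated with the same $r$.
\end{definition}

\begin{definition}[GNEP-LICQ, \cite{S}]
GNEP-LICQ holds at $\bar x\in X$ if $Dc_{\cI_0(\bar x)}(\bar x)$ has full row rank.
\end{definition}

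Under GNEP-LICQ the multiplier vector $\bar\lambda$ is unique. A normalized KKT-point is nondegenerate in the sense of \cite{S} if and only if GNEP-LICQ holds, $\bar\lambda>0$, and $D_{(x,\lambda)}\cF_{\cI_0(\bar x)}(\bar x,\bar\lambda,r)$ is nonsingular, see the proof of \cite[Theorem 3.6]{S}. Such points are locally unique. For fixed $r$, \cite[Theorem 3.4]{S} states that the GNEPs having only nondegenerate normalized KKT-points form an open and dense subset of $\cG^2$. We do not use this result. It reappears as the case $d=0$ of Theorem \ref{thm:generic}, where openness is subject to a proviso. The following example shows that some proviso is needed, and explains our notion of genericity.

\begin{example}[Failure of openness]
\label{ex:open}
Let $N=2$ and $n_1=n_2=1$. Choose a smooth function $\beta$ with $\beta'(j)=0\neq\beta''(j)$ for $j=1,2,\ldots$, such that the values $\beta(j)$ are dense in $[-1,1]$. Consider
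\[
f^1(x)=x^1,\qquad f^2(x)=x^1x^2-\int_0^{x^2}\beta(t)\,dt,\qquad g^1_1(x^1)=x^1,
\]
with all other constraints equal to $1$. The map $(D_{x^2}f^2,D^2_{x^2}f^2)$ has a regular zero at each point $(\beta(j),j)$. By degree theory, for all GNEPs in a suitable strong neighborhood this map has zeros $z_j$ within distance $1/j$ of these points. We may also assume that in this neighborhood $D_{x^1}f^1>0$, $Dg^1_1>0$, and $g^1_1$ has a zero in $(-1,1)$. The first coordinates $z_j^1$ accumulate at this zero. Hence, an arbitrarily small compactly supported change of $g^1_1$ achieves $g^1_1(z^1_j)=0$ for some $j$. Then $z_j$ is a degenerate normalized KKT-point for every $r$. Thus, GNEPs with degenerate points are dense in a nonempty open set. \qed
\end{example}

\section{Local uniqueness}
\label{sec:lu}

From now on, $W\subset\Delta$ is a nonempty semialgebraic set and $d=\dim W$. We first relax nondegeneracy so that it can hold along all of $W$.

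\begin{definition}[Nondegeneracy of order $m$]
\label{def:nd}
Let $m\geq 1$ be an integer. A normalized KKT-point $\bar x$ associated with $r$ is nondegenerate of order $m$ if
\begin{itemize}
\item[] ND1: GNEP-LICQ holds at $\bar x$,
\item[] ND2$_m$: the set $\cI_+=\{i\in\cI_0(\bar x)\mid\bar\lambda_i>0\}$ satisfies $|\cI_0(\bar x)\setminus\cI_+|\leq m-1$,
\item[] ND3$_m$: for each $I$ with $\cI_+\subset I\subset\cI_0(\bar x)$ there is $\kappa>0$ such that
\begin{equation}
\label{eq:growth}
\|\cF_I(x,\lambda,r)\|\geq\kappa\|x-\bar x\|^m\quad\mbox{for all $x$ near $\bar x$ and all $\lambda\in\R^I$.}
\end{equation}
\end{itemize}
\end{definition}

Order one is the nondegeneracy of \cite{S}. Indeed, let ND1 and ND2$_1$ hold and put $I=\cI_0(\bar x)$. If $D_{(x,\lambda)}\cF_I(\bar x,\bar\lambda,r)$ is nonsingular, then \eqref{eq:growth} holds with $m=1$ for $\lambda$ near $\bar\lambda$. For the other $\lambda$ its left-hand side is bounded away from zero by ND1. If the matrix is singular, a nonzero kernel vector has a nonzero $x$-part by ND1, and \eqref{eq:growth} with $m=1$ fails in this direction.

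\begin{example}[Merging equilibria]
Let $N=2$, $n_1=n_2=1$, and
\[
f^1=\tfrac12(x^1+x^2)^2-x^1\left(1+(x^2)^2\right),\quad f^2=\tfrac12(x^1+x^2)^2-x^2,\quad G_1=-x^1-x^2 .
\]
The point $(t,-t)$ is a normalized Nash equilibrium for $r^2/r^1=1+t^2$. For $r^1=r^2=\frac12$ two equilibria merge at the origin, which is therefore degenerate. At these weights $\cF^2_I-\cF^1_I=\frac12(x^2)^2$ and $\cF^0_I=-x^1-x^2$, where $I=\cI$. Hence, the origin is nondegenerate of order two. \qed
\end{example}

\begin{theorem}[Order $m$ and local uniqueness]
\label{thm:holder}
Let the normalized KKT-point $\bar x$ associated with $\bar r$ be nondegenerate of order $m$. Then there is $C>0$ such that
\begin{equation}
\label{eq:holder}
\|x-\bar x\|\leq C\|r-\bar r\|^{1/m}
\end{equation}
whenever $x$ is a normalized KKT-point associated with $r$ and $(x,r)$ is close to $(\bar x,\bar r)$. In particular, $\bar x$ is locally unique.
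\end{theorem}

\begin{proof}
For such a pair we have $I=\cI_0(x)\subset\cI_0(\bar x)$. By ND1, the multiplier vector $\lambda$ of $x$, extended by zeros, is close to $\bar\lambda$. Hence, $\cI_+\subset I$. Since $\cF_I(x,\lambda,r)=0$, inequality \eqref{eq:growth} gives
\[
\kappa\|x-\bar x\|^m\leq\|\cF_I(x,\lambda,\bar r)-\cF_I(x,\lambda,r)\|=O(\|r-\bar r\|). \qedhere
\]
\end{proof}

To prove genericity we need the following facts. For (S1) and (S2) see \cite{BCR,vdD}.
\begin{itemize}
\item[(S1)] Sets defined from semialgebraic sets by first-order formulas are semialgebraic. A semialgebraic set is a finite union of images of open cubes under semialgebraic analytic embeddings, and its closure has the same dimension. Its dimension is at most that of a projection plus the largest dimension of a fiber.
\item[(S2)] A semialgebraic family of nonempty sets has a semialgebraic selection. In a semialgebraic family of subsets of $\R$, the number of connected components is bounded.
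\item[(S3)] Let $U$ be an open box in a Euclidean space and let $\varphi$ be a bounded semialgebraic map on $U\times(0,\eps_0)$. Then there are a nonempty open box $U'\subset U$, an integer $p\geq1$, and $t_0>0$, such that $\varphi(u,t^p)$ extends from $U'\times(0,t_0)$ to an analytic map on $U'\times(-t_0,t_0)$.
\end{itemize}
Fact (S3) is the Puiseux theorem with parameters \cite{P}, applied after shrinking $U$ and $\eps_0$ so that $\varphi$ is analytic.

Fix $m\geq1$. Let $\cP$ be the finite-dimensional space of GNEPs whose defining functions are polynomials of degree at most $m+1$. For $\Gamma\in\cG^{m+1}$, let $j_x\Gamma\in\cP$ consist of the Taylor polynomials of $y\mapsto\Gamma(x+y)$ at $y=0$.

As weights may tend to zero, each player's equation has to be measured on its own scale. Given $\lambda\in\R^I$, let $\Lambda$ be its subvector belonging to the shared constraints, and put
\[
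\rho^0=1,\qquad \rho^\nu=r^\nu+\|\Lambda\|,\quad\nu\in\cN .
\]
Suppose that the gradients of the defining functions at $x$ stay bounded, the rows of $Dc_I(x)$ stay uniformly linearly independent, and $\|\cF^\nu_I(x,\lambda,r)\|\leq\rho^\nu$ for some $\nu\in\cN$. Solving for the multipliers of player $\nu$'s individual constraints, we see that they are $O(\rho^\nu)$. The other players' individual constraints do not occur in $\cF^\nu_I$. Hence, uniformly in $r\in\Delta$,
\begin{equation}
\label{eq:coef}
\mbox{all coefficients $r^\nu$ and $\lambda_i$ occurring in $\cF^\nu_I$ are $O(\rho^\nu)$.}
\end{equation}

\begin{definition}[Flat pair]
\label{def:flat}
Let $I\subset\cI$, $(\pi,r)\in\cP\times\Delta$, and $\eps>0$. A point $y\in\R^n\setminus\{0\}$ is $\eps$-critical for $(\pi,r)$ if there is $\lambda\in\R^I$ with
\[
\|\cF^\nu_I[\pi](y,\lambda,r)\|\leq\eps\rho^\nu\|y\|^m,\quad\nu=0,1,\ldots,N .
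\]
The pair $(\pi,r)$ is $\eps$-flat if the origin is an $I$-critical point of it and, for some $s\in(0,\eps)$, every number in $[s,2s]$ is the norm of an $\eps$-critical point.

We denote by $\cA_I$ the set of all $(\bar\pi,\bar r)\in\cP\times\bar\Delta$ such that the matrix $Dc_I(0)$ of $\bar\pi$ has full row rank and, for every $\eps>0$, some $\eps$-flat pair in $\cP\times W$ lies within distance $\eps$ of $(\bar\pi,\bar r)$.
\end{definition}

The set $\cA_I$ is semialgebraic by (S1). The following estimate is the core of the argument.

\begin{lemma}[Limits of flat pairs]
\label{lem:dim}
We have $\dim\cA_I\leq\dim\cP+d-n-m$.
\end{lemma}

\begin{proof}
Let $\cZ$ be the set of $(\pi,r)\in\cP\times W$ for which the origin is $I$-critical and $Dc_I(0)$ has full row rank. For fixed $r$, criticality imposes $|I|$ independent linear conditions on the constraints. Given the constraints, it imposes $n-|I|$ independent linear conditions on the objective functions. Hence, $\dim\cZ\leq\dim\cP+d-n$. Suppose that the lemma is false. Then $e=\dim\cA_I\geq1$ satisfies
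\begin{equation}
\label{eq:contra}
e+m>\dim\cZ .
\end{equation}

\emph{Step 1: an analytic family.} Take a semialgebraic analytic embedding $u\mapsto(\bar\pi(u),\bar r(u))$ of an open cube in $\R^e$ into $\cA_I$, and restrict it to a relatively compact subcube. By (S2), we can choose a pair $(\pi,r)$ and a number $s$ as in Definition \ref{def:flat}, semialgebraically in $(u,\eps)$. For $\sigma\in(1,2)$ we then choose an $\eps$-critical point $y$ with $\|y\|=\sigma s$ and its vector $\lambda$, semialgebraically in $(u,\sigma,\eps)$. Define $v$ and $\alpha^\nu$ by
\begin{equation}
\label{eq:family}
y=sv,\qquad \cF^\nu_I[\pi](y,\lambda,r)=\rho^\nu s^m\alpha^\nu,\quad\nu=0,\ldots,N .
\end{equation}
Then $\|v\|=\sigma$ and $\|\alpha^\nu\|\leq2^m\eps$. For small $\eps$, the rank condition shows that $(\pi,r)\in\cZ$ and that $\lambda$ is bounded.

We apply (S3), with parameters $(u,\sigma)$, to the map formed by $\pi$, $r$, $s$, $v$, $\lambda$, and all $\rho^\nu$, $\alpha^\nu$. After substituting $\eps=t^p$ and shrinking the domain, these functions are analytic in $(u,\sigma,t)$ across $t=0$. At $t=0$ we have $(\pi,r)=(\bar\pi(u),\bar r(u))$, $s=0$, and $\alpha^\nu=0$. After a further shrinking, each of $s$ and $\rho^\nu$ is a power of $t$ times a nowhere vanishing analytic function. Their logarithmic derivatives with respect to $(u,\sigma)$ are then bounded as $t\downarrow0$.

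We now fix $u$. All asymptotic statements refer to $t\downarrow0$ with $\sigma$ fixed. By the above,
\begin{equation}
\label{eq:est}
D_{(u,\sigma)}\left(\rho^\nu s^m\alpha^\nu\right)=o(\rho^\nu s^m),\qquad D_uy=O(s),\qquad\|\partial_\sigma y\|\geq s .
\end{equation}
The last inequality follows from $\|y\|=\sigma s$, because $s$ does not depend on $\sigma$.

\emph{Step 2: differentiation with respect to $\sigma$.} Let $A$ and $B$ be the Jacobians of $\cF_I[\pi]$ with respect to $y$ and $\lambda$, evaluated along the family. The matrix $(A,B)$ is square. By \eqref{eq:coef}, the row blocks of $A$ satisfy $A^\nu=O(\rho^\nu)$. The block $A^0=Dc_I(y)$ converges to a matrix of full row rank. Since $(\pi,r)$ does not depend on $\sigma$, \eqref{eq:family} and \eqref{eq:est} give
\[
z:=A\,\partial_\sigma y+B\,\partial_\sigma\lambda,\qquad z^\nu=o(\rho^\nu s^m).
\]
Put $\widetilde A=A-z(\partial_\sigma y)^T/\|\partial_\sigma y\|^2$. Then $(\widetilde A,B)$ is singular and $\widetilde A^\nu-A^\nu=o(\rho^\nu s^{m-1})$. Choose $w=(w^1,\ldots,w^N,w^0)\neq0$, depending on $(\sigma,t)$, with $w^T\widetilde A=0$ and $w^TB=0$. The first equation and the rank of $\widetilde A^0$ yield
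\[
\|w^0\|=O\Big(\sum_{\nu\in\cN}\rho^\nu\|w^\nu\|\Big).
\]
We may therefore scale $w$ so that
\begin{equation}
\label{eq:w}
\sum_{\nu\in\cN}\rho^\nu\|w^\nu\|=1,\qquad w^0=O(1),\qquad w^TA=o(s^{m-1}),\qquad w^TB=0 .
\end{equation}

\emph{Step 3: a space of test perturbations.} To each objective function $f^\nu$ and each shared constraint $G_j$ listed in $I$ we attach a vector $\xi\in\R^n$, namely
\[
r^\nu(0,\ldots,w^\nu,\ldots,0)\qquad\mbox{and}\qquad-\Lambda_j(w^1,\ldots,w^N),
\]
respectively. By \eqref{eq:w}, these vectors are bounded, and the largest of their norms is bounded away from zero. Take $m(N+|\cJ|)$ different values of $\sigma$. Restrict $t$ to a null sequence along which all attached vectors converge for all these values. By the pigeonhole principle, there are one function $\phi$ among the $f^\nu$ and $G_j$, and different values $\sigma_1,\ldots,\sigma_m$, at which the vector attached to $\phi$ has nonzero limits $\xi_1,\ldots,\xi_m$.

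The vectors $v_i=v(u,\sigma_i,0)$ have the different positive norms $\sigma_i$. So there is a linear form $\ell$ on $\R^n$ such that all $\ell(\xi_i)$ are nonzero and the $\ell(v_i)$ are nonzero and pairwise different. Let $L\subset\cP$ be the $m$-dimensional space of GNEPs which have the function
\[
y\mapsto q(\ell(y)),\qquad q(\tau)=\sum_{a=1}^m\beta_a\frac{\tau^{a+1}}{a+1},\quad\beta\in\R^m,
\]
in the place of $\phi$, and zero in all other places. This is admissible because $\phi$ is not an individual constraint.

\emph{Step 4: differentiation with respect to $u$.} Adding $h\in L$ changes neither values nor gradients at the origin. Hence, for fixed small $t>0$, the map $(u,h)\mapsto(\pi+h,r)$ takes its values in $\cZ$. By \eqref{eq:contra}, it is nowhere an immersion. Thus, at our point $u$ there is a unit vector $\dot u_t$ with
\[
D_ur\,\dot u_t=0,\qquad h_t:=D_u\pi\,\dot u_t\in L .
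\]
Since $D_u(\pi,r)$ converges to the injective map $D(\bar\pi,\bar r)(u)$, the coefficient vector $\beta$ of $h_t$ stays bounded away from zero. It does not depend on $\sigma$.

Differentiate the second identity in \eqref{eq:family} in the direction $\dot u_t$. The left-hand side becomes
\[
\cF_I[h_t](y,\lambda,r)+A\,D_uy\,\dot u_t+B\,D_u\lambda\,\dot u_t .
\]
Multiplying by $w^T$ and using \eqref{eq:est} and \eqref{eq:w}, we obtain $w^T\cF_I[h_t](y,\lambda,r)=o(s^m)$. With the vector $\xi$ attached to $\phi$, this reads
\[
\ell(\xi)\,q'(s\ell(v))+\omega\,q(s\ell(v))=o(s^m),
\]
where $\omega=0$ if $\phi$ is an objective function, and $\omega$ is a component of $w^0$ otherwise. For $\sigma=\sigma_1,\ldots,\sigma_m$ these are $m$ linear equations for the numbers $\beta_as^a$. Their matrix converges to $\left(\ell(\xi_i)\ell(v_i)^a\right)_{i,a=1}^m$, which is nonsingular by Vandermonde's formula. Hence, $\beta_as^a=o(s^m)$ for $a=1,\ldots,m$. This gives $\beta\to0$, a contradiction.
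\end{proof}

Avoiding $\cA_I$ yields both the growth condition and a bound on the number of critical points.

\begin{lemma}[Growth and counting]
\label{lem:count}
Let $\Gamma\in\cG^{m+1}$, and let $Dc_I(\bar x)$ have full row rank.
\begin{itemize}
\item[(i)] If $r\in W$, $\bar x$ is an $I$-critical point of $(\Gamma,r)$, and $(j_{\bar x}\Gamma,r)\notin\cA_I$, then \eqref{eq:growth} holds for some $\kappa>0$.
\item[(ii)] If $(j_{\bar x}\Gamma,\bar r)\notin\cA_I$ for all $\bar r\in\bar\Delta$, then $\bar x$ has a neighborhood $V$ which, for every $r\in W$, contains at most $M_0$ $I$-critical points of $(\Gamma,r)$. The number $M_0$ depends only on the format and on $m$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $S(\pi,r,\eps)$ be the set of numbers in $(0,\eps)$ that are norms of $\eps$-critical points for $(\pi,r)$. These sets form a semialgebraic family. By (S2), each has at most $b$ connected components, where $b\geq1$ depends only on the format and on $m$.

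(i) Otherwise, there are nonzero $y_l\to0$ and $\lambda_l$ with $\cF_I(\bar x+y_l,\lambda_l,r)=o(\|y_l\|^m)$. The $\lambda_l$ are bounded by the rank condition. For $\pi=j_{\bar x}\Gamma$, Taylor's theorem gives $\cF_I[\pi](y_l,\lambda_l,r)=o(\|y_l\|^m)$. Since $r>0$ is fixed, $S(\pi,r,\eps)$ accumulates at zero for every $\eps>0$, and hence contains an interval $(0,s_0)$. So $(\pi,r)$ is $\eps$-flat for every $\eps>0$ and lies in $\cA_I$, a contradiction.

(ii) An $\eps$-flat pair is also $\eps'$-flat for $\eps'>\eps$. By compactness of $\bar\Delta$, there are thus $\eps>0$ and a ball $V$ around $\bar x$, of diameter less than $\eps$, such that $(j_x\Gamma,r)$ is not $\eps$-flat for any $x\in V$ and $r\in W$.

Let $r\in W$, and let $x\neq x'$ be $I$-critical points of $(\Gamma,r)$ in $V$. Put $y=x'-x$. The values and gradients of $\Gamma$ at $x'$ differ from those of $j_x\Gamma$ at $y$ by at most $\eta\|y\|^m$, where $\eta\to0$ as $V$ shrinks. For the vector $\lambda$ of $x'$ we obtain from \eqref{eq:coef} that
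\[
\|\cF^\nu_I[j_x\Gamma](y,\lambda,r)\|\leq C\eta\rho^\nu\|y\|^m,\quad\nu=0,\ldots,N,
\]
with $C$ independent of $x$, $x'$, $r$. We shrink $V$ so that $C\eta\leq\eps$. Then $\|y\|\in S(j_x\Gamma,r,\eps)$. The origin is $I$-critical for $(j_x\Gamma,r)$, and this pair is not $\eps$-flat. So no component of $S(j_x\Gamma,r,\eps)$ contains an interval $[s,2s]$, and each component is therefore contained in such an interval. We conclude that the distances from $x$ to all other $I$-critical points in $V$ are covered by $b$ intervals of the form $[s,2s]$, $s>0$.

Choose an integer $\vartheta$, depending only on $n$, such that each subset of $\R^n$ of diameter $\delta$ is a union of $\vartheta$ sets of diameter at most $\delta/5$. Put $M_0=\vartheta^b$. Suppose that $Y_0\subset V$ is a finite set of more than $M_0$ $I$-critical points of $(\Gamma,r)$. Then we find sets $Y_0\supset Y_1\supset\ldots\supset Y_b$ with $|Y_i|>\vartheta^{b-i}$, whose diameters satisfy $0<\delta_{i+1}\leq\delta_i/5$. Take $x\in Y_b$ and $x_i\in Y_i$ with $\|x_i-x\|\geq\delta_i/2$. Then
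\[
0<\|x_{i+1}-x\|\leq\delta_i/5<\tfrac12\|x_i-x\|,\quad i=0,\ldots,b-1 .
\]
These $b+1$ distances cannot be covered by $b$ intervals $[s,2s]$, a contradiction.
\end{proof}

\begin{theorem}[Genericity of nondegeneracy of order $m$]
\label{thm:generic}
Let $2\leq k\leq\infty$.
\begin{itemize}
\item[(a)] If $k\geq d+2$, there is a dense $G_\delta$-set $\cD\subset\cG^k$ whose members have the following properties. For all $r\in W$, all normalized KKT-points are nondegenerate of order $d+1$. Each point of $\R^n$ has a neighborhood, independent of $r$, which for every $r\in W$ contains at most $M$ normalized KKT-points associated with $r$. Here, $M$ depends only on the format.

If there are no individual constraints, $\cD$ is open. In general, $\Gamma\in\cD$ is an interior point of $\cD$ if the set $\{x\mid G(x)\geq0\}$ is bounded, or if all sets $\{x^\nu\mid g^\nu(x^\nu)\geq0\}$ are bounded.
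\item[(b)] Let $1\leq m\leq\min\{d,k-1\}$. Generically in $\cG^k$, all normalized KKT-points associated with $r$ are nondegenerate of order $m$, for all $r\in W$ outside a set of Hausdorff dimension at most $d-m$.
\end{itemize}
\end{theorem}

\begin{proof}
In case (a) we put $m=d+1$. In both cases $m+1\leq k$.

\emph{Step 1: the set to be avoided.} Let $\cA'$ be the set of $(\pi,r)\in\cP\times W$ for which the origin is a normalized KKT-point satisfying ND1 but not ND2$_m$. For fixed $r$ and fixed index sets $\cI_+\subset\cI_0$, this imposes $|\cI_0|$ independent linear conditions on the constraints, and then $n-|\cI_+|$ on the objective functions. Their total number is at least $n+m$. Take the closure of the union of $\cA'$ and all $\cA_I$, and let $\cA$ consist of those of its pairs for which the origin is feasible. By Lemma \ref{lem:dim} and (S1), $\cA$ is closed and semialgebraic with
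\begin{equation}
\label{eq:dimA}
\dim\cA\leq\dim\cP+d-n-m .
\end{equation}
For $\Gamma\in\cG^k$ consider the closed set
\[
\Sigma(\Gamma)=\{(x,r)\in\R^n\times\bar\Delta\mid(j_x\Gamma,r)\in\cA\}.
\]
It suffices to establish that, generically,
\begin{equation}
\label{eq:good}
\mbox{GNEP-LICQ holds on $X$ \quad and \quad}\dim_H\Sigma(\Gamma)\leq d-m .
\end{equation}
Indeed, let \eqref{eq:good} hold. By Lemma \ref{lem:count}(i), a normalized KKT-point $x$ associated with $r\in W$ is nondegenerate of order $m$ unless $(x,r)\in\Sigma(\Gamma)$. This gives (b). In case (a), $\Sigma(\Gamma)$ is empty. Every normalized KKT-point near $\bar x\in X$ is $I$-critical for some $I\subset\cI_0(\bar x)$, and there are none near $\bar x\notin X$. So Lemma \ref{lem:count}(ii) gives the bound $2^{|\cI|}M_0$. We let $M$ be its maximum over $m\leq N$.

\emph{Step 2: polynomial perturbations.} Let $\Gamma$ be smooth. We claim that $\Gamma+\pi$ satisfies \eqref{eq:good} for almost all $\pi\in\cP$. If the nonconstant coefficients of $\pi$ are fixed, then by Sard's theorem almost every choice of the constant terms makes zero a regular value of every perturbed map $c_I$. By Fubini's theorem, GNEP-LICQ holds for almost all $\pi$.

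Next, decompose $\cA$ into finitely many smooth manifolds $\mathcal{S}$. On $\cP$, the map $j_x$ is the shift of the argument by $x$, which is a linear automorphism with inverse $j_{-x}$. Consider the smooth maps
\[
\R^n\times\mathcal{S}\to\cP,\qquad(x,\pi',r)\mapsto j_{-x}(\pi'-j_x\Gamma).
\]
Almost every $\pi$ is a regular value of all of them. By \eqref{eq:dimA}, its preimages are then manifolds of dimension at most $d-m$. Their projections to $(x,r)$ make up $\Sigma(\Gamma+\pi)$, which proves the claim.

\emph{Step 3: category.} Let $K_l\subset\R^n$ be the closed ball of radius $l=1,2,\ldots$ around the origin. Let $\cD_l$ be the set of $\Gamma\in\cG^k$ for which GNEP-LICQ holds on $X\cap K_l$ and the compact set $\Sigma(\Gamma)\cap(K_l\times\bar\Delta)$ has the following property. In case (a), it is empty. In case (b), it is covered by finitely many open balls whose diameters $\delta_i$ satisfy $\sum_i\delta_i^{d-m+1/l}<1/l$.

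The set $\cD_l$ is open, because $\cA$ is closed and $j_x\Gamma$ depends continuously on $\Gamma$, uniformly for $x\in K_l$. To see that it is dense, take a smooth $\Gamma$ and a small $\pi$ from Step 2. Multiply the components of $\pi$ by fixed compactly supported smooth functions that equal one near $K_l$. For the constraints $g_j^\nu$ use functions of $x^\nu$ that equal one near the projection of $K_l$. Adding the result to $\Gamma$ gives a member of $\cD_l$, which tends to $\Gamma$ in $\cG^k$ as $\pi\to0$. All members of $\cD=\bigcap_l\cD_l$ satisfy \eqref{eq:good}.

\emph{Step 4: openness in case (a).} Let $\mathcal{C}\subset\cP$ consist of the projection of $\cA$ and of all $\pi$ for which the origin is feasible and violates GNEP-LICQ. This set is closed, since $\bar\Delta$ is compact. We have $\Gamma\in\cD$ if and only if $j_x\Gamma\notin\mathcal{C}$ for all $x$. Without individual constraints, the positive continuous function $x\mapsto\operatorname{dist}(j_x\Gamma,\mathcal{C})$ therefore defines a strong neighborhood of $\Gamma$ inside $\cD$. Under either boundedness assumption, the feasible sets of all GNEPs in a strong neighborhood of $\Gamma$ lie in one ball $K_l$. In this neighborhood $\cD$ coincides with the open set $\cD_l$.
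\end{proof}

We combine Theorems \ref{thm:holder} and \ref{thm:generic}, taking $m=k-1$ in part (b).

\begin{corollary}[Local uniqueness and uniform finiteness]
\label{cor:unique}
Generically in $\cG^k$, the following holds for the normalized KKT-points, and hence for the normalized Nash equilibria.
\begin{itemize}
\item[(a)] If $k\geq d+2$, they are locally unique for all $r\in W$. In each bounded subset of $\R^n$, the number of those associated with $r$ is bounded uniformly in $r\in W$.
\item[(b)] If $2\leq k\leq d+1$, they are locally unique for all $r\in W$ outside a set of Hausdorff dimension at most $d+1-k$.
\end{itemize}
\end{corollary}

\section{Failure of local uniqueness}
\label{sec:fail}

Without shared constraints the weights play no role. We now show that the thresholds in Corollary \ref{cor:unique} are sharp for every format with $\cJ\neq\emptyset$ and for every $W$. The points constructed are Nash equilibria, not merely KKT-points.

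Let $\cJ\neq\emptyset$ and $1\leq m\leq\min\{d,k-1\}$. By (S1), $W$ contains a smooth $d$-dimensional submanifold of $\Delta$. Hence, there is a smooth diffeomorphism $R=(R^1,\ldots,R^N)$ from $\R^{N-1}$ onto a relatively open subset of $\Delta$ with $R(\R^d\times\{0\})\subset W$. We write points of $\R^d$ as $(t,a,b)\in\R\times\R^{m-1}\times\R^{d-m}$ and use Morin's polynomial
\[
\psi_0(t,a,b)=t^{m+1}+\sum_{i=1}^{m-1}a_it^i .
\]

Split the variables as $x^\nu=(u_\nu,y^\nu)\in\R\times\R^{n_\nu-1}$, and put $S=u_1+\ldots+u_N$. On the hyperplane $S=0$, the expression
\[
1/R^\nu\left(\psi_0(u_1,\ldots,u_d),u_2,\ldots,u_{N-1}\right)
\]
can be written as a smooth function $\varphi_\nu(u_{-\nu})$ of the variables $u_\mu$, $\mu\neq\nu$. Let $\theta$ be a smooth convex function on $\R^n$ which vanishes near the origin and grows superlinearly. We define a GNEP $\Gamma_0$ by
\[
f^\nu(x)=\tfrac12S^2+\tfrac12\|y^\nu\|^2-u_\nu\varphi_\nu(u_{-\nu}),\qquad G_1(x)=-S-\theta(x),
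\]
with all other constraints equal to $1$. Each objective function is strongly convex in the player's own variables. The feasible set is convex and compact, and it has a Slater point.

\begin{lemma}[Reduction to one equation]
\label{lem:model}
There are an open neighborhood $\cU\subset\cG^k$ of $\Gamma_0$ and a cube $K=[-\gamma,\gamma]^d$ with rational $\gamma>0$, such that each $\Gamma\in\cU$ determines $C^{k-1}$-maps $x_\Gamma:K\to\R^n$ and $\psi_\Gamma:K\to\R$ with the following properties.
\begin{itemize}
\item[(i)] The point $x_\Gamma(t,a,b)$ has the coordinate $u_1=t$. It is a normalized Nash equilibrium associated with $R(\psi_\Gamma(t,a,b),a,b,0)\in W$.
\item[(ii)] The map $\Gamma\mapsto\psi_\Gamma\in C^m(K)$ is continuous. For each $b\in B_0=[-\gamma,\gamma]^{d-m}$, the map
\[
\Phi_{\Gamma,b}(t,a)=\left(\partial_t\psi_\Gamma,\ldots,\partial_t^m\psi_\Gamma\right)(t,a,b)
\]
has no zero on the boundary of $Q_0=[-\gamma,\gamma]^m$, and its Brouwer degree on $Q_0$ is nonzero.
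\item[(iii)] Let $k=m+1$ and let $\Gamma\in\cU$ be smooth. Let $\eta_\delta$, $\delta>0$, be smooth functions on $\R^d$ whose derivatives of order $j=0,\ldots,m+1$ are $O(\delta^{m+1/2-j})$ as $\delta\downarrow0$, uniformly on compact sets. Then, for small $\delta$, there are smooth $\Gamma_\delta\in\cU$ with $\psi_{\Gamma_\delta}=\psi_\Gamma+\eta_\delta$ and $\Gamma_\delta\to\Gamma$ in $\cG^k$.
\end{itemize}
\end{lemma}

\begin{proof}
For $\Gamma$ near $\Gamma_0$ and $x$ near the origin, put $\tau_\nu(x)=\partial_{u_\nu}f^\nu(x)/\partial_{u_\nu}G_1(x)$. For $\Gamma_0$ we have $\tau_\nu=\varphi_\nu-S$, which equals $1/R^\nu(0)$ at the origin. Hence, the equations
\begin{equation}
\label{eq:tau}
\tau_\nu(x)=\frac{\Lambda(x)}{R^\nu(w(x))},\quad\nu\in\cN,
\end{equation}
uniquely determine $C^{k-1}$-functions $\Lambda=(\sum_\nu1/\tau_\nu)^{-1}>0$ and $w=(w_1,\ldots,w_{N-1})$. Consider the following map into $\R^n$:
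\[
\Xi_\Gamma=\left(u_1,w_2,\ldots,w_{N-1},\ G_1,\ \left(D_{y^\nu}f^\nu-\tau_\nu D_{y^\nu}G_1\right)_{\nu\in\cN}\right).
\]
For $\Gamma_0$, near the origin, we have $G_1=-S$, the last block is $(y^\nu)_\nu$, and the first block equals $(u_1,\ldots,u_{N-1})$ on $S=0$. Thus, $\Xi_{\Gamma_0}(0)=0$ and $D\Xi_{\Gamma_0}(0)$ is nonsingular. By the inverse function theorem, we can choose an open ball $V$ around the origin, $K$, and $\cU$ as follows. For all $\Gamma\in\cU$, the above functions are defined on $2V$, the map $\Xi_\Gamma$ is a diffeomorphism of $V$ onto its image, and $K\times\{0\}\subset\Xi_\Gamma(\frac12V)$. We put
\[
x_\Gamma(t,a,b)=\Xi_\Gamma^{-1}(t,a,b,0),\qquad\psi_\Gamma=w_1\circ x_\Gamma .
\]

(i) At $x=x_\Gamma(t,a,b)$ we have $G_1=0$, $D_{x^\nu}f^\nu=\tau_\nu D_{x^\nu}G_1$, and $w=(\psi_\Gamma(t,a,b),a,b,0)$. If $\cU$ is small, all other constraints are positive. By \eqref{eq:tau}, $x$ is a normalized KKT-point associated with $R(w)$, with multiplier $\Lambda$. The numbers $\tau=\tau_\nu(x)$ are positive and uniformly bounded. For $\Gamma_0$, the Hessian of $f^\nu-\tau G_1$ with respect to $x^\nu$ is everywhere at least the identity. After shrinking $\cU$, this function is thus convex in $x^\nu$ for all $\Gamma\in\cU$. So every feasible deviation $z$ of player $\nu$ satisfies
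\[
f^\nu(z,x^{-\nu})\geq(f^\nu-\tau G_1)(z,x^{-\nu})\geq(f^\nu-\tau G_1)(x)=f^\nu(x).
\]

(ii) Inversion and composition are continuous in the $C^m$-topology on compact sets, which gives the continuity. We have $\psi_{\Gamma_0}=\psi_0$. The only zero of $\Phi_{\Gamma_0,b}$ is $(t,a)=0$, and it is regular. The claim follows after shrinking $\cU$.

(iii) Let $\Theta$ consist of the first $d$ components of $\Xi_\Gamma$. Let $\chi$ be smooth, compactly supported in $2V$, and equal to one on $V$. With the first coordinate vector $e_1\in\R^{N-1}$, put
\[
h_\nu(x,\eta)=\chi(x)\left(\frac{\Lambda(x)}{R^\nu(w(x)+\eta e_1)}-\tau_\nu(x)\right),\quad\eta\in\R .
\]
By \eqref{eq:tau}, $h_\nu$ is $\eta$ times a smooth function. Define $\Gamma_\delta$ by keeping the constraints and replacing $f^\nu$ with
\[
f^\nu(x)+\delta\sin\left(G_1(x)/\delta\right)\cdot h_\nu\left(x,\eta_\delta(\Theta(x))\right).
\]
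By the chain rule, the derivatives of order $j\leq m+1$ of the two factors are $O(\delta^{1-j})$ and $O(\delta^{m+1/2-j})$, respectively. So the added term is $O(\delta^{1/2})$ in the $C^{m+1}$-norm. Its support lies in a fixed compact set, hence $\Gamma_\delta\to\Gamma$. At points of $V$ with $G_1=0$, the gradient of the added term is $h_\nu DG_1$. There, $\tau_\nu$ changes to $\tau_\nu+h_\nu$, so $w$ changes to $w+\eta_\delta(\Theta)e_1$, and $\Xi_\Gamma$ does not change. It follows that $x_{\Gamma_\delta}=x_\Gamma$ and $\psi_{\Gamma_\delta}=\psi_\Gamma+\eta_\delta$.
\end{proof}

For $\Gamma\in\cG^k$, let $E(\Gamma)$ be the set of $r\in W$ for which some normalized Nash equilibrium associated with $r$ is not locally unique.

\begin{theorem}[Generic failure below the threshold]
\label{thm:failure}
Let $\cJ\neq\emptyset$ and $2\leq k\leq d+1$. There is a nonempty open set $\cU\subset\cG^k$ in which, generically,
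\[
E(\Gamma)\neq\emptyset\qquad\mbox{and}\qquad\dim_HE(\Gamma)=d+1-k .
\]
\end{theorem}

\begin{proof}
We apply Lemma \ref{lem:model} with $m=k-1$. The cube $B_0$ carries Lebesgue measure. If $d=m$, it is a single point of mass one. By a box we mean a product of nondegenerate compact intervals with rational endpoints.

Call a box $Q=T\times A\subset Q_0$, where $T$ is the $t$-interval, \emph{essential} for $(\Gamma,b)$ if $\Phi_{\Gamma,b}$ has no zero on $\partial Q$ and has nonzero degree on $Q$. A \emph{successor} of $Q$ for $(\Gamma,b)$ is an essential box $Q'=T'\times A'\subset Q$ for which there are $t_1,t_2\in T$ with $\max T'<t_1<t_2$ and
\begin{equation}
\label{eq:succ}
\psi_\Gamma(t_1,a,b)<\psi_\Gamma(t,a,b)<\psi_\Gamma(t_2,a,b)\quad\mbox{for all }(t,a)\in Q'.
\end{equation}
Being essential and having a successor are open conditions on $(\Gamma,b)$.

For boxes $Q\subset Q_0$ and $B\subset B_0$, let $\cO(Q,B)$ be the open set of $\Gamma\in\cU$ such that $Q$ is essential for all $b\in B$. For $l=1,2,\ldots$, let $\cO_l(Q,B)$ consist of those $\Gamma\in\cO(Q,B)$ for which $Q$ has a successor for all $b$ in some compact set $B'\subset B$, where $B\setminus B'$ has measure less than $1/l$. By compactness of $B'$, this set is open as well.

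\emph{Step 1: $\cO_l(Q,B)$ is dense in $\cO(Q,B)$.} It suffices to approximate a smooth $\Gamma\in\cO(Q,B)$. Adding $\sum_{i=1}^mv_it^i$ to $\psi_\Gamma$ changes $\Phi_{\Gamma,b}(t,a)$ by a triangular, invertible linear function of $v\in\R^m$. By parametric transversality and Fubini's theorem, almost every $v$ has the following property: for almost all $b\in B$, all zeros of the changed map in the interior of $Q$ are regular. Choose such $v$ with $\|v\|\leq\delta^{m+1}$ and apply Lemma \ref{lem:model}(iii). This allows us to assume that the property holds for $\Gamma$ itself.

Since the degree is nonzero, for almost all $b\in B$ there is now a regular zero of $\Phi_{\Gamma,b}$ in the interior of $Q$. By the implicit function theorem, it continues to a smooth local branch of such zeros. The domains of countably many branches cover almost all of $B$. By inner regularity, there are finitely many disjoint compact subsets of $B$, each inside one domain, whose union $B'$ misses a part of $B$ of measure less than $1/l$. Using cutoff functions, we obtain a smooth map $(\hat t,\hat a)$ on $\R^{d-m}$ such that, for all $b\in B'$, the point $(\hat t(b),\hat a(b))$ is a regular zero of $\Phi_{\Gamma,b}$ in the interior of $Q$.

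Take a smooth function $\zeta$ with compact support in $(0,3)$, $\zeta(1)=-1$, and $\zeta(2)=1$. Apply Lemma \ref{lem:model}(iii) to
\[
\eta_\delta(t,a,b)=\delta^{m+1/2}\,\zeta\left(\frac{t-\hat t(b)}{\delta}\right).
\]
Let $b\in B'$, and abbreviate $\hat t=\hat t(b)$, $\hat a=\hat a(b)$. Since $\eta_\delta$ vanishes near $t=\hat t$, the point $(\hat t,\hat a)$ is a regular zero of $\Phi_{\Gamma_\delta,b}$. The first $m$ derivatives of the smooth function $\psi_\Gamma(\cdot,\hat a,b)$ vanish at $\hat t$. Hence, uniformly in $b\in B'$,
\[
\psi_{\Gamma_\delta}(\hat t+i\delta,\hat a,b)-\psi_{\Gamma_\delta}(\hat t,\hat a,b)=(-1)^i\delta^{m+1/2}+O(\delta^{m+1}),\quad i=1,2 .
\]
For small $\delta$ and all $b\in B'$, the points $t_i=\hat t+i\delta$ lie in $T$, and the differences above have the signs $(-1)^i$. Then every sufficiently small box with $(\hat t,\hat a)$ in its interior is a successor of $Q$. Thus, $\Gamma_\delta\in\cO_l(Q,B)$.

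\emph{Step 2: infinite chains of successors.} By Step 1, the countably many sets $\cO(Q,B)\setminus\cO_l(Q,B)$ are nowhere dense. A generic $\Gamma\in\cU$ lies in none of them, and we fix such a $\Gamma$. Whenever $\Gamma\in\cO(Q,B)$, the box $Q$ then has a successor for almost all $b\in B$. Moreover, if $Q$ is essential for $(\Gamma,b)$, then $\Gamma\in\cO(Q,B)$ for some box $B$ containing $b$. There are only countably many boxes. Hence, for almost all $b\in B_0$, every essential box has a successor.

Fix such a $b$. Starting with $Q_0$, we obtain nested boxes $Q_i=T_i\times A_i$, each a successor of the previous one. Let $(\bar t,\bar a)$ be a common point, and put $\bar\psi=\psi_\Gamma(\bar t,\bar a,b)$. By \eqref{eq:succ} and the intermediate value theorem, the equation $\psi_\Gamma(t,\bar a,b)=\bar\psi$ has a solution in each of the disjoint sets $T_i\setminus T_{i+1}$. These solutions accumulate at a solution $t^*$. By Lemma \ref{lem:model}(i), the normalized Nash equilibrium $x_\Gamma(t^*,\bar a,b)$ is not locally unique, so that $R(\bar\psi,\bar a,b,0)\in E(\Gamma)$.

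We have shown that the projection of $R^{-1}(E(\Gamma))$ to the $b$-coordinates contains almost all of $B_0$. Hence, $E(\Gamma)\neq\emptyset$ and $\dim_HE(\Gamma)\geq d-m=d+1-k$. The reverse inequality holds generically by Corollary \ref{cor:unique}(b).
\end{proof}

In a Baire space, a generic property cannot fail generically in a nonempty open set. Corollary \ref{cor:unique}(a) and Theorem \ref{thm:failure} therefore give the characterization announced in the introduction.

\begin{corollary}[Smoothness threshold]
\label{cor:main}
Let $\cJ\neq\emptyset$ and $2\leq k\leq\infty$, and let $W\subset\Delta$ be nonempty and semialgebraic. The following statements are equivalent.
\begin{itemize}
\item[(a)] Generically in $\cG^k$, for all $r\in W$ all normalized Nash equilibria associated with $r$ are locally unique.
\item[(b)] Generically in $\cG^k$, in each bounded set the number of normalized KKT-points associated with $r$ is bounded uniformly in $r\in W$.
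\item[(c)] $k\geq\dim W+2$.
\end{itemize}
For the set $W=\Delta$ of all weights, condition (c) reads $k\geq N+1$.
\end{corollary}

Finally, additional smoothness does not improve the order of nondegeneracy in Theorem \ref{thm:generic}(a).

\begin{theorem}[Optimality of the order]
\label{thm:order}
Let $\cJ\neq\emptyset$, $d\geq1$, and $d+2\leq k\leq\infty$. Every GNEP in a nonempty open subset of $\cG^k$ has a normalized Nash equilibrium $\bar x$, associated with some $\bar r\in W$, at which \eqref{eq:holder} fails with any exponent greater than $1/(d+1)$ in place of $1/m$. In particular, $\bar x$ is not nondegenerate of order $d$.
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:model} with $m=d$, so that the variable $b$ is absent. For $\Gamma\in\cU$, part (ii) provides an interior point $(\bar t,\bar a)$ of $Q_0$ at which the first $d$ derivatives of $\psi_\Gamma$ with respect to $t$ vanish. By part (i), $x(t)=x_\Gamma(t,\bar a)$ is a normalized Nash equilibrium associated with $r(t)=R(\psi_\Gamma(t,\bar a),\bar a,0)\in W$. Since $\psi_\Gamma$ is of class $C^{d+1}$ and the first coordinate of $x(t)$ is $t$, there is $C>0$ with
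\[
\|r(t)-r(\bar t)\|\leq C|t-\bar t|^{d+1}\leq C\|x(t)-x(\bar t)\|^{d+1}.
\]
Letting $t\to\bar t$ proves the first assertion for $\bar x=x(\bar t)$ and $\bar r=r(\bar t)$. The second follows from Theorem \ref{thm:holder}.
\end{proof}

\end{document}
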